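# The size of time window formulations for routing under uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang, Baldacci, Sim and Tang formulate the Traveling Salesman Problem with Time Windows without arrival time variables and with constraints that are affine in the travel times. This structure makes their distributionally robust model tractable, but it takes about $n^3$ variables on $n$ nodes. We show that a logarithmic factor can be saved, and no more. We consider mixed integer formulations on the complete network that are affine in the travel times, are exact for real travel times, and give constant coefficients to their continuous variables. With $q$ continuous variables and $R$ constraints involving them or the travel times, where $n\le R\le 2^{n/\log n}$, such a formulation needs $\Omega\big(n^3(R/n)^{-2q/n}/\log R\big)$ variables in the worst case. This holds even if there are only deadlines and every travel time is arbitrarily close to one. Hence, with polynomially many constraints, saving a fixed power of $n$ requires linearly many continuous variables. Conversely, for every $\varepsilon>0$ we give a formulation with $O(n^3/\log n)$ binary variables, no continuous variables and $R\le n^{2+\varepsilon}$. A second construction attains the exponent $2q/n$ when $n/q$ is an even integer.

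**Keywords** Traveling salesman problem · Time windows · Uncertain travel time · Mixed integer formulations · Lower bounds

**Mathematics Subject Classification** 90C11 · 90C15 · 90C17 · 90C27

## 1 Introduction

Miller et al. [14] showed that one auxiliary variable per node suffices for a compact formulation of the Traveling Salesman Problem (TSP). Reading these variables as service starting times gives the standard "big-M" formulation of the TSP with Time Windows (TSPTW), which has $O(n^2)$ variables and constraints (see, for instance, [3]). When travel times are uncertain, the starting times must adapt to each realization, and the model becomes a two-stage problem in the sense of Ben-Tal et al. [4].

Several formulations avoid the second stage. Agra et al. [1] use a layered graph that records the position of every arc. Jaillet et al. [12] use multi-commodity flows, which go back to Claus [7], for the TSP with Deadlines (TSPD). Zhang et al. [19] extend the flow approach to hard time windows. They write each starting time as a maximum of functions that are affine in the travel times, and on this formula they build stochastic and distributionally robust models for their essential riskiness index. All three formulations have order $n^3$ variables. Zhang et al. remark that they know of no way to obtain tractable models under uncertainty from the usual TSPTW formulations, which use time variables or, as in [8], discretized times.

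There are other ways to deal with the second stage. Zhen et al. [20] remove adaptive variables by Fourier–Motzkin elimination, at the price of more constraints. Munari et al. [15] and Campos et al. [5] give compact models for particular uncertainty sets. Those models decide robust feasibility, rather than feasibility under each realization, and they are outside the scope of this paper.

Known lower bounds on formulation size do not explain the step from $n^2$ to $n^3$. Following Yannakakis [18], Fiorini et al. [11] prove exponential bounds for linear formulations of the TSP. Kaibel and Weltge [13] do so for integer formulations without auxiliary variables. For mixed integer formulations of subexponential size, Cevallos et al. [6] show that $\Omega(n/\log n)$ integer variables are needed, and Schade et al. [17] prove similar bounds for stable set and knapsack. These results concern a fixed feasible set. They cannot give a superquadratic bound for mixed integer formulations here, because the big-M formulation has quadratic size.

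We therefore study how a formulation depends on the travel times. We require the dependence to be affine, and we require the continuous variables to have constant coefficients. We count $D$ discrete variables, $q$ continuous variables, and $R$ constraints that involve travel times or continuous variables. Our contributions are the following.

- We prove a worst-case lower bound on $D$ in terms of $q$ and $R$. For polynomial $R$, it gives $D=\Omega(n^3/\log n)$ whenever $q=O(n/\log n)$. The flow and layered formulations are thus within a logarithmic factor of the best possible.
- We show that the logarithmic factor can be saved, with $q=0$ and $R\le n^{2+\varepsilon}$.
- For $q=\lfloor n/(2\beta)\rfloor$ with $\beta$ an integer and $16\beta n\le R\le 2^{n/\log n}$, we match the lower bound within a factor $O(\log R)$.
- We show that formulas with $K$ pieces that approximate the starting times within a factor $\gamma$, for all nonnegative travel times, need $\Omega(n^3/(\gamma\log K))$ variables.

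Section 2 defines the class of formulations. Section 3 presents the lower bound and Sect. 4 the two constructions. Section 5 treats approximation and Sect. 6 concludes. The proofs are in the appendix.

**Notation** Vectors are boldface, $\boldsymbol x'$ is the transpose of $\boldsymbol x$, and $\boldsymbol 1$ is the vector of ones. Logarithms are to base two. A function of $(\boldsymbol w,\boldsymbol z)$ is *biaffine* if it is affine in each argument when the other is fixed.

## 2 A model for TSPTW formulations

We use the setting of [19] on the complete network. The nodes are $\mathcal N=\{1,\dots,n\}$, where $1$ and $n$ are the depots and the others are customers. The arcs are
$$\mathcal A=\{(i,j)\mid i\ne n,\ j\ne 1,\ i\ne j,\ (i,j)\ne(1,n)\},$$
so $|\mathcal A|=(n-1)(n-2)$. An *instance* gives each node an earliest time $\underline\tau_i\ge0$, with $\underline\tau_1=0$, and a deadline $\overline\tau_i\in[0,\infty]$. In a TSPD instance all earliest times are zero.

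A *route* is a Hamiltonian path $\pi_0=1,\pi_1,\dots,\pi_{n-1}=n$, identified with its incidence vector $\boldsymbol x$. Let $\boldsymbol s^l$ be the incidence vector of its initial part up to node $l$. For travel times $\boldsymbol z\in\mathbb R_+^{\mathcal A}$, the service starting times satisfy $t_1=0$ and $t_j=\max\{t_i+z_{ij},\underline\tau_j\}$ along the route. Unrolling this recursion gives
$$t_{\pi_p}=\max_{0\le k\le p}\big\{\underline\tau_{\pi_k}+\boldsymbol z'(\boldsymbol s^{\pi_p}-\boldsymbol s^{\pi_k})\big\}.\tag{1}$$
The route is *punctual* under $\boldsymbol z$ if $t_l\le\overline\tau_l$ for every node $l$.

**Definition 1** A *formulation* of size $(D,q,R)$ consists of a finite set $\mathcal W\subset\mathbb R^D$ and $R$ *rows*
$$f_r(\boldsymbol w,\boldsymbol y,\boldsymbol z)=a_r(\boldsymbol w)+\boldsymbol g_r(\boldsymbol w)'\boldsymbol z+\boldsymbol h_r'\boldsymbol y\le0,\qquad r=1,\dots,R.\tag{2}$$
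Here $a_r$ and $\boldsymbol g_r$ are affine maps, $\boldsymbol h_r\in\mathbb R^q$ is constant, and the first $|\mathcal A|$ coordinates of each $\boldsymbol w\in\mathcal W$ form a route $\boldsymbol x(\boldsymbol w)$.

The formulation is *exact on* $\mathcal Z\subseteq\mathbb R_+^{\mathcal A}$ if the following holds for every $\boldsymbol z\in\mathcal Z$: a route $\boldsymbol x$ is punctual under $\boldsymbol z$ if and only if (2) has a solution $(\boldsymbol w,\boldsymbol y)\in\mathcal W\times\mathbb R^q$ with $\boldsymbol x(\boldsymbol w)=\boldsymbol x$.

Unused variables and trivial rows are allowed, so the three parameters act as upper bounds. Let $D^*(n,q,R)$ be the least $D$ such that every instance on $n$ nodes has a formulation of size $(D,q,R)$ that is exact on $\mathbb R_+^{\mathcal A}$, or $\infty$ if there is none.

Constraints on $\boldsymbol w$ alone are not counted and may be nonlinear. All coefficients may depend arbitrarily on the time windows. The vector $\boldsymbol w$ may depend on $\boldsymbol z$, so bounded integer recourse is covered. A continuous variable whose value is determined by the route may be counted in $\boldsymbol w$.

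*Example 1* In the formulation of Zhang et al. [19, Corollary 1], $\boldsymbol w=(\boldsymbol x,(\boldsymbol s^l)_{l\in\mathcal N})$. It has $D=(n+1)|\mathcal A|$, $q=0$ and $R\le n^2$.

*Example 2* Define the affine function
$$M(\boldsymbol z)=\sum_{i\in\mathcal N}\underline\tau_i+n\sum_{a\in\mathcal A}z_a .$$
The big-M formulation has the rows $y_j\ge y_i+z_{ij}-M(\boldsymbol z)(1-x_{ij})$ and $\underline\tau_i\le y_i\le\overline\tau_i$. It has $D=O(n^2)$, $q=n$ and $R=O(n^2)$.

In Example 1, the total travel time to each customer is a single biaffine function. If this feature is kept, even the leading constant cannot be improved.

**Proposition 1** *Let $n\ge7$. Suppose that every route is assigned a vector $\boldsymbol w\in\mathbb R^D$, and that $\boldsymbol s^l$ is a fixed affine function of $\boldsymbol w$ for each customer $l$. Then $D\ge(n-4)(n-5)(n-6)$.*

*Proof* See Appendix A.1. □

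The proof is a rank computation, and it does not extend to Definition 1. In a general formulation, the rows that enforce a given deadline may change from route to route, and they may enforce it only in combination. Section 4 shows that this freedom does help.

## 3 Lower bound

**Theorem 1** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$, all $q\ge0$ and all $R\ge n$.*

*i) If $R\le2^{n/\log n}$, there is a TSPD instance on $n$ nodes for which every formulation of size $(D,q,R)$ that is exact on some neighborhood of $\boldsymbol 1$ satisfies*
$$D\ \ge\ c\left(n^2+\frac{n^3}{\log R}\Big(\frac Rn\Big)^{-2q/n}\right).\tag{3}$$

*ii) If $m\ge1$ is an integer and $m,q\le n/\log R$, there is a TSPD instance on $n$ nodes with $m$ finite deadlines for which every such formulation satisfies $D\ge c\,mn^2$.*

*Proof* See Appendix A.2. □

The term $n^2$ in (3) only reflects the arc variables. The neighborhood may be arbitrarily small, so the bound persists under the triangle inequality.

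Part ii) justifies the use of one commodity per deadline. For a TSPD instance with $m$ deadlines, keeping $\boldsymbol s^l$ only for the nodes with deadlines gives $D=(m+1)|\mathcal A|$. In the worst case, this is optimal up to a constant factor as long as $m,q\le n/\log R$.

**Corollary 1** *Fix $\delta>0$, and let $q$ and $R\ge n$ be functions of $n$.*

*i) If $R=n^{O(1)}$ and $q=O(n/\log n)$, then $D^*(n,q,R)=\Omega(n^3/\log n)$.*

*ii) If $R=n^{O(1)}$ and $D^*(n,q,R)=O(n^{3-\delta})$, then $q=\Omega(n)$.*

*iii) If $D^*(n,0,R)=O(n^2)$, then $R=2^{\Omega(n)}$.*

*Proof* The first two claims follow from (3). For the third, we may assume $R\le 2^n$ and apply Theorem 1 ii) with $m=\lfloor n/\log R\rfloor$. □

*Remark* The models in [19], for the essential riskiness index and for Conditional Value-at-Risk, write each starting time as a maximum of biaffine functions. Any such formula with $K$ pieces per node yields a formulation with $q=0$ and $R\le nK$. With polynomially many pieces, it therefore needs $\Omega(n^3/\log n)$ variables. Theorem 1 also limits partial elimination of the time variables in Example 2, whatever discrete variables are added first.

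## 4 Matching formulations

In both constructions, $\mathcal W$ has one point per route. It is the set of binary solutions of a linear system whose number of constraints obeys the same bound as $D$.

### 4.1 A subcubic formulation without time variables

We store the initial part of the route in full only at every $L$-th position. The remaining arcs are stored in short intervals. Within an interval we sort the arcs by their tails and discard the leading digits of each tail. The rows then try all possibilities for the discarded digits. Sorting keeps the number of possibilities at $2^{O(L)}$.

**Theorem 2** *Let $L\le n$ be a power of two. Every instance has a formulation that is exact on $\mathbb R_+^{\mathcal A}$ with*
$$D=O\big(n^3/L+n^2\log(2L)\big),\qquad q=0,\qquad R\le n^2\,2^{14L}.$$
*Moreover, on $\mathcal W\times\mathbb R_+^{\mathcal A}$, each starting time $t_l$ is the maximum of at most $n^22^{14L}$ biaffine functions.*

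*Proof* See Appendix A.3. □

**Corollary 2** *Fix $\varepsilon>0$. If $n^{2+\varepsilon}\le R\le2^{n/\log n}$ and $0\le q\le n/\log R$, then, as $n\to\infty$,*
$$D^*(n,q,R)=\Theta\big(n^3/\log R\big).$$

*Proof* The lower bound is (3), since $(R/n)^{2q/n}\le4$. For the upper bound, take the largest power of two $L$ with $n^22^{14L}\le R$. Then $L=\Theta(\log R)$, with constants depending on $\varepsilon$, and $n^2\log(2L)=O(n^3/\log R)$. □

*Remark* For $R=\lceil n^{2+\varepsilon}\rceil$ with $\varepsilon<1$, the variables and constraints together number $O(n^3/\log n)$. The formula for $t_l$ can replace that of [19] whenever travel times are nonnegative, for instance in sample average approximation. However, the rows are dense and contain big-M terms. The construction shows that Theorem 1 is sharp, and we do not claim that it solves instances faster.

### 4.2 Formulations with time variables

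The second construction keeps a time variable at every $2\beta$-th position. It discards digits only of the nodes in odd positions. Each guess then serves two arcs, which matches the factor two in the exponent of (3).

**Theorem 3** *Let $\beta$ be an integer with $1\le\beta\le n/2$, and let $R\ge16\beta n$. Then*
$$D^*\big(n,\lfloor n/(2\beta)\rfloor,R\big)=O\big(n^2+n^3(R/n)^{-1/\beta}\big),$$
*with an absolute implied constant.*

*Proof* See Appendix A.4. □

For $R\le2^{n/\log n}$, this is within a factor $O(\log R)$ of (3). In particular, for a fixed integer $\beta\ge1$ and a fixed $\rho>0$,
$$D^*\big(n,\lfloor n/(2\beta)\rfloor,\lfloor n^{1+\rho}\rfloor\big)=n^{\max\{2,\ 3-\rho/\beta\}+o(1)} .$$

## 5 Extensions

In robust optimization, one often replaces an exact expression by a conservative one. For starting times, a conservative formula that is accurate within a constant factor saves at most a constant factor over Corollary 2.

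**Theorem 4** *Let all earliest times be zero, and let $\gamma\ge1$ and $K\ge2$. Suppose that every route is assigned a vector $\boldsymbol w\in\mathbb R^D$ whose first coordinates are $\boldsymbol x$. Suppose also that every customer $l$ has $K$ biaffine functions whose maximum $\hat t_l$ satisfies*
$$t_l\le\hat t_l(\boldsymbol w,\boldsymbol z)\le\gamma\,t_l$$
*for every route and every $\boldsymbol z\in\mathbb R_+^{\mathcal A}$. Then $D=\Omega\big(n^3/(\gamma\log K)\big)$, with an absolute implied constant.*

*Proof* See Appendix A.5. □

With $O(n^2)$ variables and polynomially many pieces, the factor $\gamma$ must therefore be $\Omega(n/\log n)$. Unlike Theorem 1, this result uses travel times of widely different magnitudes.

## 6 Conclusions and future research

Among exact affine formulations with polynomially many rows and no time variables, the worst-case optimal number of variables is $\Theta(n^3/\log n)$. The cubic size of the formulation of Zhang et al. is thus almost entirely forced by its purpose. Saving a power of $n$ brings back linearly many time variables or superpolynomially many rows.

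Three questions remain open. The first is whether the lower bound survives when the coefficients $\boldsymbol h_r$ depend on the travel times, or when the dependence on $\boldsymbol z$ is nonlinear. The second is whether the logarithmic gap between Theorems 1 and 3 can be closed. The third is whether the exponent in (3) is attained when $n/q$ is a constant other than an even integer.

## A Proofs of analytical results

### A.1 Proof of Proposition 1

Reserve two customers $u$ and $v$. Consider the coordinates $s^l_{ij}$ for which $i,j,l$ are distinct unreserved customers. There are $(n-4)(n-5)(n-6)$ of them.

Fix such a triple. Take two routes that begin with
$$1,\ i,\ j,\ u,\ l,\ v\qquad\text{and}\qquad 1,\ l,\ u,\ i,\ j,\ v$$
and then continue identically. In both beginnings, $(i,j)$ is the only arc between unreserved customers. Hence, among the coordinates considered, the two routes differ only in $s^l_{ij}$. The linear part of the affine map from $\boldsymbol w$ to these coordinates therefore has every unit vector in its range. □

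### A.2 Proof of Theorem 1

We construct a large family of routes and show that a small formulation would give each of them too short a description.

**The instance.** Let $b,m\ge1$ be integers with $m(2b+1)\le n-2$, and put $\nu=mb$. Choose disjoint sets of customers $U$, $V$ and $\{l_1,\dots,l_m\}$ with $|U|=|V|=\nu$. Give $l_i$ the deadline $i(2b+1)$. All other deadlines are infinite and all earliest times are zero.

A *block sequence* $(B_1,\dots,B_m)$ is an ordered partition of a perfect matching in $U\times V$ into sets of $b$ arcs. There are $(\nu!)^2/(b!)^m$ block sequences.

Each block sequence defines a route. For $i=1,\dots,m$, traverse the arcs of $B_i$ in increasing order of their tails, moving directly from each head to the next tail, and then visit $l_i$. Finally, visit the remaining customers in increasing order and end at $n$.

For this route write $\boldsymbol s_i=\boldsymbol s^{l_i}$. The path $\boldsymbol s_i$ has $i(2b+1)$ arcs, and its arcs in $U\times V$ are exactly $B_1\cup\dots\cup B_i$. The route is punctual if and only if
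$$\xi_i(\boldsymbol z):=\boldsymbol s_i'(\boldsymbol z-\boldsymbol 1)\le0,\qquad i=1,\dots,m.$$
The vectors $\boldsymbol s_i$ have strictly increasing supports, so they are linearly independent. Put
$$H_i=\{\boldsymbol z\in\mathbb R^{\mathcal A}\mid\xi_1(\boldsymbol z)=\dots=\xi_i(\boldsymbol z)=0\},\qquad H_0=\mathbb R^{\mathcal A}.$$

Fix a formulation that is exact on an open box $\mathcal Z$ containing $\boldsymbol 1$. For $\boldsymbol w\in\mathcal W$, let $P_{\boldsymbol w}$ be the set of all $\boldsymbol z\in\mathbb R^{\mathcal A}$ for which (2) has a solution $\boldsymbol y$. As the projection of a polyhedron, $P_{\boldsymbol w}$ is closed and convex.

The first lemma removes the dependence of $\boldsymbol w$ on $\boldsymbol z$.

**Lemma 1** *For the route $\boldsymbol x$ of any block sequence, there is $\boldsymbol w\in\mathcal W$ with $\boldsymbol x(\boldsymbol w)=\boldsymbol x$ such that $\boldsymbol 1\in P_{\boldsymbol w}$ and, for $i=1,\dots,m$, the affine hull of $P_{\boldsymbol w}\cap H_i$ is $H_i$.*

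*Proof* Let $F=\{\boldsymbol z\in\mathcal Z\mid\xi_i(\boldsymbol z)\le0\ \forall i\}$. By linear independence, the convex set $F\cap H_i$ has nonempty interior relative to $H_i$. Let $\mathcal W_i$ be the set of $\boldsymbol w\in\mathcal W$ with $\boldsymbol x(\boldsymbol w)=\boldsymbol x$ such that $P_{\boldsymbol w}\cap H_j$ has affine hull $H_j$ for $1\le j\le i$.

We claim that the sets $P_{\boldsymbol w}$, $\boldsymbol w\in\mathcal W_i$, cover $F\cap H_i$. For $i=0$, this follows from exactness. Suppose it holds for $i-1$. Then the sets indexed by $\mathcal W_{i-1}$ cover $F\cap H_i$. Those indexed by $\mathcal W_{i-1}\setminus\mathcal W_i$ meet $H_i$ only within finitely many proper affine subspaces of $H_i$. The others therefore cover a dense subset of $F\cap H_i$. Their union is closed, so it covers $F\cap H_i$.

The lemma follows from the claim for $i=m$, since $\boldsymbol 1\in F\cap H_m$. □

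We next eliminate $\boldsymbol y$. Let $E$ be a set of rows whose vectors $\boldsymbol h_j$, $j\in E$, are linearly independent, so that $|E|\le q$. For each row $r$ with $\boldsymbol h_r$ in their span, write $\boldsymbol h_r=\sum_{j\in E}\eta_{rj}\boldsymbol h_j$ and define
$$f_r^E=f_r-\sum_{j\in E}\eta_{rj}f_j,\qquad\boldsymbol g_r^E=\boldsymbol g_r-\sum_{j\in E}\eta_{rj}\boldsymbol g_j .$$
The function $f_r^E$ does not depend on $\boldsymbol y$, and its gradient in $\boldsymbol z$ is $\boldsymbol g^E_r(\boldsymbol w)$. The affine map $\boldsymbol g_r^E$ is determined by $E$ and $r$ alone.

**Lemma 2** *For every block sequence there are a point $\boldsymbol w\in\mathcal W$, a set $E$ as above, and rows $r_1,\dots,r_m$ such that, for every $i$ and every arc $a\in(U\times V)\setminus(B_1\cup\dots\cup B_{i-1})$,*
$$\big(\boldsymbol g^E_{r_i}(\boldsymbol w)\big)_a\ne0\quad\Longleftrightarrow\quad a\in B_i.\tag{4}$$

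*Proof* Fix $\boldsymbol w$ from Lemma 1. By exactness, $\xi_i\le0$ on $P_{\boldsymbol w}\cap\mathcal Z$. Since $\xi_i(\boldsymbol 1)=0$, the point $\boldsymbol 1$ is a local maximizer of $\xi_i$ on the convex set $P_{\boldsymbol w}$, and hence a global one. Linear programming duality gives multipliers $\lambda_{ir}\ge0$ with
$$\xi_i(\boldsymbol z)=\sum_r\lambda_{ir}f_r(\boldsymbol w,\boldsymbol y,\boldsymbol z)\qquad\text{for all }\boldsymbol y,\boldsymbol z.\tag{5}$$
Let $J_i=\{r\mid\lambda_{ir}>0\}$. By (5), every row in $J_1\cup\dots\cup J_i$ is tight at every solution $(\boldsymbol y,\boldsymbol z)$ of (2) with $\boldsymbol z\in H_i$.

Scan the rows of $J_1$, then those of $J_2$, and so on. Put a row into $E$ whenever its vector $\boldsymbol h_r$ is outside the span of those already chosen. For $r\in J_i$, the function $f_r^E$ is then a combination of rows in $J_1\cup\dots\cup J_i$. At the fixed $\boldsymbol w$, it therefore vanishes on $P_{\boldsymbol w}\cap H_i$, and by Lemma 1 on all of $H_i$. Consequently,
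$$\boldsymbol g_r^E(\boldsymbol w)\in\operatorname{span}\{\boldsymbol s_1,\dots,\boldsymbol s_i\},\qquad r\in J_i.$$

Comparing the coefficients of $\boldsymbol y$ in (5) gives $\sum_{r\in J_i}\lambda_{ir}\boldsymbol h_r=\boldsymbol 0$. By independence, $\sum_{r\in J_i}\lambda_{ir}\eta_{rj}=0$ for every $j\in E$. Comparing the coefficients of $\boldsymbol z$ now gives
$$\sum_{r\in J_i}\lambda_{ir}\boldsymbol g_r^E(\boldsymbol w)=\boldsymbol s_i.$$
Hence, for some $r_i\in J_i$, the coefficient of $\boldsymbol s_i$ in $\boldsymbol g^E_{r_i}(\boldsymbol w)$ is nonzero. On the arcs considered in (4), the vectors $\boldsymbol s_1,\dots,\boldsymbol s_{i-1}$ vanish and $\boldsymbol s_i$ is the indicator of $B_i$. This proves (4). □

The next step is an adaptive version of the dimension count for zero patterns of linear functions. See Rónyai et al. [16] for the general theory of such counts.

**Lemma 3** *The size of the formulation satisfies*
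$$\frac{(\nu!)^2}{(b!)^m}\le R^m\binom{D+\nu}{\nu}\sum_{j\le q}\binom Rj .\tag{6}$$

*Proof* For each block sequence, fix the objects in Lemma 2 and call $(E,r_1,\dots,r_m)$ its *signature*. There are at most $R^m\sum_{j\le q}\binom Rj$ signatures.

We also record a binary word. Start with $S=\mathbb R^D$. For $i=1,\dots,m$, go through the arcs $a\in(U\times V)\setminus(B_1\cup\dots\cup B_{i-1})$ in a fixed order, and *test* the affine function $\phi=(\boldsymbol g^E_{r_i})_a$ as follows.

- If $\phi$ vanishes identically on $S$, record nothing.
- Otherwise, if $\phi(\boldsymbol w)=0$, record $0$ and replace $S$ by $S\cap\{\phi=0\}$.
- Otherwise, record $1$.

The affine space $S$ always contains $\boldsymbol w$. By (4), a $1$ is recorded exactly when $a\in B_i$. We stop at the $\nu$-th $1$.

Each recorded $0$ lowers the dimension of $S$, so there are at most $D$ of them. The number of words with $\nu$ ones and at most $D$ zeros that end in a one is $\binom{D+\nu}{\nu}$.

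Given the signature and the word, the procedure can be replayed without knowing $\boldsymbol w$, and it returns $B_1,\dots,B_m$ in turn. Distinct block sequences thus have distinct pairs of signature and word. □

**Choice of parameters.** We use $\nu!\ge(\nu/e)^\nu$, $b!\le b^b$ and $\binom{D+\nu}\nu\le(e(D+\nu)/\nu)^\nu$. Since $R\ge n$, we also have
$$\sum_{j\le q}\binom Rj\le\Big(\frac Rn\Big)^q\Big(1+\frac nR\Big)^R\le\Big(\frac Rn\Big)^qe^n .$$
Taking $\nu$-th roots in (6) yields
$$D+\nu\ge e^{-3-n/\nu}\,m\nu^2\,R^{-m/\nu}(R/n)^{-q/\nu}.$$
We have $D\ge|\mathcal A|\ge\nu$. Hence, whenever $\nu\ge n/4$,
$$D\ge\frac{mn^2}{32e^7}\,R^{-m/\nu}\Big(\frac Rn\Big)^{-q/\nu}.\tag{7}$$

For part ii), take $b=\lfloor((n-2)/m-1)/2\rfloor$. Since $m\le n/\log n$, we have $\nu\ge(n-2-3m)/2\ge n/4$ for large $n$. Both $R^{m/\nu}$ and $R^{q/\nu}$ are then at most $16$, and (7) proves the claim.

For part i), take $b=\lceil\log R\rceil$ and $m=\lfloor(n-2)/(2b+1)\rfloor$. Then $\log n\le b\le n/\log n+1$, so
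$$0\le n-2\nu\le m+2b+2=O(n/\log n).$$
Thus $n/\nu=2+O(1/\log n)$, $m=\Omega(n/\log R)$ and $R^{m/\nu}=R^{1/b}\le2$.

Put $\Lambda=(R/n)^{q/n}\ge1$. If $\Lambda>n$, then (3) follows from $D\ge|\mathcal A|$. Otherwise,
$$(R/n)^{q/\nu}=\Lambda^{2+O(1/\log n)}=O(\Lambda^2),$$
and (7) together with $D\ge|\mathcal A|$ gives (3). □

### A.3 Proof of Theorem 2

The construction borrows three familiar devices: dyadic decomposition of prefixes [10], splitting sorted keys into leading and trailing digits [9], and enumeration over blocks of logarithmic length [2]. All variables are binary. Recall that the product of two linear expressions with values in $\{0,1\}$ can be represented by one binary variable and three linear inequalities.

**Positions.** Let $u_{pi}$ indicate that $\pi_p=i$, and write $\mathrm{pos}_i=\sum_p p\,u_{pi}$. We impose the assignment constraints on $\boldsymbol u$, the equations $u_{0,1}=u_{n-1,n}=1$, and
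$$\sum_jx_{ij}=1\quad(i\ne n),\qquad|\mathrm{pos}_j-\mathrm{pos}_i-1|\le n(1-x_{ij})\quad((i,j)\in\mathcal A).$$
The solutions $(\boldsymbol x,\boldsymbol u)$ correspond one-to-one to routes. Define
$$\underline\tau(p)=\sum_i\underline\tau_iu_{pi},\qquad\overline\tau(p)=\sum_i\overline\tau_iu_{pi},$$
where each infinite deadline is replaced by $M(\boldsymbol z)$ from Example 2. This does not change punctuality, because all starting times are at most $M(\boldsymbol z)$.

Given an integer $C\ge1$, put $\kappa=\lceil n/C\rceil$. Write each node as $i=\kappa\,\mathrm{cl}(i)+\mathrm{off}(i)$, with *class* $\mathrm{cl}(i)\in\{0,\dots,C-1\}$ and *offset* $\mathrm{off}(i)\in\{1,\dots,\kappa\}$.

**Storing an interval.** Let $I\subseteq\{0,\dots,n-2\}$ be an interval of $\ell$ positions. We store the arcs $(\pi_p,\pi_{p+1})$, $p\in I$, using $C$ classes. For $k=1,\dots,\ell$, let $\sigma_{ki}$ indicate that $i$ is the $k$-th smallest of their tails. This is enforced by
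$$\sum_i\sigma_{ki}=1,\qquad\sum_k\sigma_{ki}=\sum_{p\in I}u_{pi},\qquad\sum_ii\,\sigma_{ki}\le\sum_ii\,\sigma_{k+1,i}\quad(k<\ell).$$
Let $v_{koj}$ indicate that the $k$-th tail has offset $o$ and successor $j$. This is enforced by
$$\sum_jv_{koj}=\sum_{i:\,\mathrm{off}(i)=o}\sigma_{ki},\qquad\Big|\sum_{o,j}j\,v_{koj}-\sum_jj\,x_{ij}\Big|\le n(1-\sigma_{ki})\quad(i\ne n).$$
We have added at most $\ell(2n+n^2/C)$ variables and $O(\ell n)$ constraints. The route determines the new variables uniquely.

A *guess* is a nondecreasing sequence $\theta=(\theta_1,\dots,\theta_\ell)$ of classes. There are $\binom{C+\ell-1}{\ell}$ guesses. Define the affine expressions
$$\mu_\theta=\ell-\sum_k\sum_{i:\,\mathrm{cl}(i)=\theta_k}\sigma_{ki},\qquad\boldsymbol d_\theta=\sum_{k,o,j}v_{koj}\,\boldsymbol\chi_{(\kappa\theta_k+o,\,j)},$$
where $\boldsymbol\chi_a$ is the unit vector of $a$ if $a\in\mathcal A$, and zero otherwise.

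The value $\mu_\theta$ counts the wrongly guessed classes, so it is a nonnegative integer. Since the tails are sorted, exactly one guess has $\mu_\theta=0$. For that guess, $\boldsymbol d_\theta$ is the incidence vector of the stored arcs. For every guess, $\boldsymbol d_\theta$ is nonnegative and its entries sum to at most $\ell$.

**Storing all prefixes.** For each positive multiple $p\le n-1$ of $L$, store $\boldsymbol s^{\pi_p}$ in full, through the products $x_{ij}\sum_{k<p}u_{ki}$. This takes at most $n^3/L$ variables.

For each level $j=1,\dots,\log L$, put $\ell_j=L/2^j$ and $C_j=2^jL$. Store every interval $[k\ell_j,(k+1)\ell_j)$ contained in $\{0,\dots,n-2\}$, using $C_j$ classes. Level $j$ takes at most $2n^2+n^3/(2^jL)$ variables. Summing over the levels gives the stated bound on $D$, and the same bound on the number of constraints.

For $p\le n-1$, the interval $[0,p)$ is the disjoint union of $[0,L\lfloor p/L\rfloor)$ and at most one stored interval from each level. Let $\Theta_p$ be the set of tuples of guesses for these intervals. Then
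$$|\Theta_p|\le\prod_j\Big(\frac{2eC_j}{\ell_j}\Big)^{\ell_j}=\prod_j(2e\,4^j)^{L/2^j}\le(32e)^L\le2^{7L}.$$
For $\theta\in\Theta_p$, let $\mu_{p\theta}$ be the sum of the corresponding expressions $\mu$. Let $\boldsymbol d_{p\theta}$ be the sum of the corresponding vectors $\boldsymbol d$ and the fully stored prefix, which is zero if $p<L$.

Exactly one $\theta\in\Theta_p$ has $\mu_{p\theta}=0$, and for it $\boldsymbol d_{p\theta}=\boldsymbol s^{\pi_p}$. All other tuples have $\mu_{p\theta}\ge1$. In every case, $\boldsymbol 0\le\boldsymbol d_{p\theta}\le n\boldsymbol 1$.

**The rows.** For $0\le k\le p\le n-1$, $\theta\in\Theta_p$ and $\varphi\in\Theta_k$, impose
$$\underline\tau(k)+\boldsymbol z'(\boldsymbol d_{p\theta}-\boldsymbol d_{k\varphi})-M(\boldsymbol z)(\mu_{p\theta}+\mu_{k\varphi})\le\overline\tau(p).\tag{8}$$
Both sides are biaffine, and there are at most $n^22^{14L}$ rows.

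Let $\boldsymbol z\ge\boldsymbol 0$. The first two terms on the left sum to at most $M(\boldsymbol z)$, so the left side is nonpositive if either guess is wrong. If both guesses are right, the left side is the $k$-th term of (1). For fixed $p$, the maximum of the left sides is therefore $t_{\pi_p}$. This proves exactness.

Finally, fix a node $l$ and subtract $M(\boldsymbol z)(1-u_{pl})$ from each left side of (8). The expressions with $\pi_p\ne l$ become nonpositive and the others are unchanged. Their maximum is $t_l$. □

### A.4 Proof of Theorem 3

Use the position variables, classes and offsets of Appendix A.3, with
$$C=\big\lfloor(R/(16\beta n))^{1/\beta}\big\rfloor .$$
Since $(16\beta)^{1/\beta}\le16$, we have $C\ge(R/n)^{1/\beta}/32$.

For each odd position $p$, offset $o$ and node $i$, store the products of $\sum_{j:\,\mathrm{off}(j)=o}u_{pj}$ with $u_{p-1,i}$ and, if $p<n-1$, with $u_{p+1,i}$. This gives $D=O(n^2+n^3/C)$, as required. Every arc of the route has exactly one end in an odd position. The products specify the arc except for the class of that end.

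Let $q=\lceil(n-1)/(2\beta)\rceil-1\le\lfloor n/(2\beta)\rfloor$. For $k=0,\dots,q$, segment $k$ consists of the positions from $2\beta k$ to $\min\{2\beta(k+1),n-1\}$. Introduce continuous variables $y_1,\dots,y_q$ and set $y_0=0$.

A guess $\theta$ for a segment assigns a class to each of its at most $\beta$ odd positions. Let $\mu_\theta$ be the number of wrong classes, which is affine in $\boldsymbol u$. For positions $p\le p'$ in the segment, let $T_\theta(p,p')$ be the total travel time of the arcs from $p$ to $p'$, reconstructed with the guessed classes. Reconstructed pairs outside $\mathcal A$ contribute zero.

The function $T_\theta(p,p')$ is bilinear in $\boldsymbol z$ and the stored products. It equals the true travel time if $\mu_\theta=0$, and it is always at most $(n-1)\sum_az_a$.

The *starts* of segment $k$ are the pairs $(p,\underline\tau(p))$ for its positions $p$, together with $(2\beta k,y_k)$. Its *ends* are the pairs $(p',\overline\tau(p'))$, together with $(2\beta(k+1),y_{k+1})$ if $k<q$. For every guess $\theta$, start $(p,\alpha)$ and end $(p',\omega)$ with $p\le p'$, impose
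$$\alpha+T_\theta(p,p')-M(\boldsymbol z)\mu_\theta\le\omega.\tag{9}$$
These rows have the form (2). Their number is at most
$$(q+1)(2\beta+2)^2C^\beta\le16\beta nC^\beta\le R.$$

Suppose the route is punctual, and let $y_k$ be the starting time at position $2\beta k$. The rows with correct guesses hold by the recursion for starting times and by punctuality. For a wrong guess, $\alpha\le\sum_i\underline\tau_i+\sum_az_a$, so the left side of (9) is nonpositive, while $\omega\ge0$.

Conversely, suppose (9) holds. For the correct guess $\theta$ and any position $p'$ in segment $k$, the recursion gives
$$t_{\pi_{p'}}=\max\Big\{t_{\pi_{2\beta k}}+T_\theta(2\beta k,p'),\ \max_{2\beta k\le p\le p'}\{\underline\tau(p)+T_\theta(p,p')\}\Big\}.$$
By induction on $k$, the rows with correct guesses imply $y_k\ge t_{\pi_{2\beta k}}$ and $t_{\pi_{p'}}\le\overline\tau(p')$ throughout segment $k$. The route is therefore punctual. □

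### A.5 Proof of Theorem 4

Put $k=\lceil\gamma\rceil$ and $b=k\lceil\log K\rceil$, so that $b=O(\gamma\log K)$. If $b>n/10$, the claim follows from $D\ge|\mathcal A|$. Otherwise, take the block sequences of Appendix A.2 with $m=\lfloor(n-2)/(2b+1)\rfloor$. Then $\nu=mb=\Omega(n)$.

Fix a block sequence, the vector $\boldsymbol w$ of its route, and an index $i$. We have $t_{l_i}=\boldsymbol s_i'\boldsymbol z$. At $\boldsymbol w$, every piece $\alpha+\boldsymbol g'\boldsymbol z$ of $\hat t_{l_i}$ is at most $\gamma\boldsymbol s_i'\boldsymbol z$ for all $\boldsymbol z\ge\boldsymbol 0$. Hence $\alpha\le0$ and $\boldsymbol g\le\gamma\boldsymbol s_i$.

Given $B\subseteq B_i$, let $\boldsymbol z$ equal $1$ on $B$, $0$ on the rest of the path $\boldsymbol s_i$, and $\lambda$ off that path. Then $t_{l_i}=|B|$, so some piece has value at least $|B|$ for arbitrarily large $\lambda$. Its gradient $\boldsymbol g$ must vanish off the path and satisfy $\sum_{a\in B}g_a\ge|B|$. It is therefore nonzero on at least $|B|/\gamma$ arcs of $B$.

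Apply this $k$ times, each time taking for $B$ the arcs of $B_i$ on which all gradients chosen so far for $l_i$ vanish. We obtain $k$ pieces whose gradients vanish off $\boldsymbol s_i$. Call an arc of $B_i$ *missed* if all $k$ gradients vanish on it. At most $b(1-1/\gamma)^k\le b/2$ arcs of $B_i$ are missed.

We describe the block sequence by three items:

- the $mk$ chosen pieces, for which there are at most $K^{mk}\le2^\nu$ choices;
- the set of pairs $(i,a)$ with $a\in B_i$ missed, which consists of $j\le\nu/2$ of the $X=m\nu^2$ possible pairs;
- a binary word, recorded as in Lemma 3.

To record the word, take $i=1,\dots,m$ and the $k$ pieces for $l_i$ in turn. For each piece, test the coordinates of its gradient at the arcs of $U\times V$ not yet known to lie in $B_1\cup\dots\cup B_i$. Each recorded $1$ reveals a new arc of $B_i$, and every arc of $B_i$ that is not missed is revealed. We stop at the last $1$. The word has $\nu-j$ ones and at most $D$ zeros, and the three items determine the block sequence. Hence
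$$\Big(\frac X{e^2\nu}\Big)^\nu\le\frac{(\nu!)^2}{(b!)^m}\le2^\nu\sum_{j\le\nu/2}\binom Xj\binom{D+\nu}{\nu-j}.$$

Suppose $D+\nu\le X$. The inequality $\binom Nj\le N^j/j!\le e^\nu(N/\nu)^j$ shows that each of the at most $e^\nu$ summands is at most
$$e^{2\nu}\Big(\frac X\nu\Big)^\nu\Big(\frac{D+\nu}X\Big)^{\nu/2}.$$
Taking $\nu$-th roots gives $D+\nu\ge X/(4e^{10})$. This inequality is immediate if $D+\nu>X$. Since $X=\nu^3/b$ and $D\ge\nu$, the theorem follows. □
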